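# The Price of Primal Regularization in Gradient Temporal-Difference Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Lim, Park and Choi derived three gradient temporal-difference (GTD) algorithms, GTD3, GTD4 and GTD5, by placing a quadratic objective on the primal variable of a Lagrangian, and left their convergence rates open. This paper determines the worst-case on-policy rates, optimized over the step-size and regularization schedules, with no logarithmic gap. Let $H=1/(1-\gamma)$. To reach root-mean-square error $\varepsilon$, each algorithm needs $\Theta(H^4/\varepsilon^2)$ samples with its last iterate and $\Theta(H^3/\varepsilon^2+H^4/\varepsilon)$ with the best averaging. If the stopping time is unknown, the best asymptotic mean-square error of the $k$-th iterate is $\Theta(H^6/k)$. Changing the quadratic objective improves this to $H^4/k$ and no further. In contrast, the last iterate of the older GTD2 attains the minimax rate $H^3/k$. The gap comes from the nonzero Lagrange multiplier, which amplifies the transition noise.

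**Index Terms:** Reinforcement learning, temporal-difference learning, saddle-point problem, regularization, sample complexity, lower bound.

## I. Introduction

GTD2 [1] evaluates a policy with linear features, and it is a stochastic primal-dual gradient method for a Lagrangian whose *dual* variable is regularized. Lee, Lim, Park and Choi [2] observed that the *primal* variable can be regularized instead: the projected Bellman equation has one solution, so minimizing an objective subject to it does not change the answer. This gives GTD3. A second regularizer with weight $\sigma_k$ gives GTD4 and GTD5. The paper [2] proves almost sure convergence for constant weights and reports that diminishing weights often outperform GTD2 on random problems. It names convergence rates and further regularizers as open directions.

We ask how far tuning can take these methods. Our results are the following.

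1. **Tight rates.** We find the best worst-case error of GTD3, GTD4 and GTD5 for the last iterate, for weighted averages, and for an unknown stopping time (Theorem 1). The weight $\sigma_k$ gains at most a constant factor.
2. **One hard example.** Every loss relative to the minimax rate occurs on a two-state tabular problem with constant reward. It persists when the schedules are designed for that problem.
3. **A limit on other objectives.** No fixed strongly convex quadratic objective attains the minimax rate along the sequence of iterates. The best order is $H^4/k$ (Theorem 2).
4. **A separation from GTD2.** The last iterate of GTD2 is minimax optimal in $H$, and it converges geometrically on the hard example (Theorem 3).

On the hard example, the mean dynamics of GTD2 and GTD3 have the same eigenvalues. The difference lies in the noise. GTD3 holds a value estimate of size $H$ in place with a multiplier of size $H^2$, and each update multiplies the sampled transition by this multiplier.

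We next describe earlier work. Finite-time bounds for GTD, GTD2 and TD with gradient correction appear in [3]–[6]. These methods have a zero multiplier at the solution. Na and Lee [7] extend primal regularization to singular problems and prove convergence and bias bounds, but we know of no earlier sample complexity bound for GTD3, GTD4 or GTD5. Yang et al. [8] compare primal and dual regularization for distribution-correction estimators, through the bias of the saddle point and through experiments.

An $H^4$ versus $H^3$ gap is known for Q-learning [9], where it is caused by maximization over actions. The recursions here are linear. The $H^3$ statistical lower bound is standard; see [10], and [11] for instance-dependent bounds. The distinction between known and unknown stopping times, including lower bounds over all schedules, follows the study of least squares by Ge et al. [12]. Our final-stage schedule adapts ideas from [12] and [13]. The upper bounds use cross-term Lyapunov functions as in [14] and a discrete form of the energy estimates for damped wave equations [15].

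## II. Preliminaries

### A. Markov decision process

A fixed policy in a finite Markov decision process induces a transition matrix $P$ and rewards. As in [2], the samples $(s_k,r_k,s_k')$ are independent and identically distributed, with $s_k\sim d$ and $s_k'\sim P(\cdot|s_k)$. For features $\phi(s)\in\mathbb R^q$, put
$$\phi_k=\phi(s_k),\qquad \psi_k=\phi(s_k)-\gamma\phi(s_k'),$$
$$C=\mathbb E[\phi_k\phi_k^T],\qquad A=\mathbb E[\phi_k\psi_k^T],\qquad b=\mathbb E[r_k\phi_k].$$
Throughout, $\gamma\in[0.9,1)$, $a=1-\gamma$ and $H=1/a$. The Euclidean norm is $|\cdot|$. Fix $\omega\in(0,1/3]$.

**Assumption 1.** The data are on-policy and $d$ is stationary for $P$. Moreover, $|r_k|\le1$, $|\phi(s)|\le1$ and $C\succeq\omega I$.

Let $\mathcal M$ be the class of these instances. The target is $\theta^*=A^{-1}b$, and the mean-square value error of an estimate is
$$\operatorname{err}(\hat\theta)=\mathbb E\big[(\hat\theta-\theta^*)^TC(\hat\theta-\theta^*)\big].$$
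Lower bounds for $\mathcal M$ also hold for every off-policy class that contains it.

### B. Basic estimates

The symbols $\lesssim$ and $\asymp$ hide positive constants that depend only on $\omega$. Assumption 1 gives $\|C\|\le1$, $\|A\|\le2$ and $q\le1/\omega$. The next facts are standard.

**Lemma 1.** For all $x,\theta\in\mathbb R^q$,
$$\mathbb E(\psi_k^Tx)^2\le2x^TAx\lesssim H|Ax|^2,\qquad \mathbb E(r_k-\psi_k^T\theta)^2\lesssim H+|\theta-\theta^*|^2.$$
In addition, $\|A^{-1}\|\le H/\omega$ and $|\theta^*|\le H/\omega$.

*Proof.* By stationarity, $f=\phi(s_k)^Tx$ and $f'=\phi(s_k')^Tx$ have equal second moments. Hence
$$x^TAx=\mathbb Ef^2-\gamma\mathbb Eff'\ge a\omega|x|^2,\qquad \mathbb E(f-\gamma f')^2\le2x^TAx.$$
These give the bound on $A^{-1}$ and the first claim. Since $|b|\le1$, both $|\theta^*|$ and $\theta^{*T}A\theta^*=\theta^{*T}b$ are at most $H/\omega$. Splitting $\theta=\theta^*+(\theta-\theta^*)$ gives the second claim. ∎

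## III. Review of GTD Algorithms and Main Result

Let $\delta_k=r_k-\psi_k^T\theta_k$. GTD2 is
$$\theta_{k+1}=\theta_k+\alpha_k\psi_k\phi_k^T\lambda_k,\qquad \lambda_{k+1}=\lambda_k+\alpha_k(\delta_k-\phi_k^T\lambda_k)\phi_k.\tag{1}$$
Algorithms 2–4 of [2] have the common form
$$\begin{aligned}\theta_{k+1}&=\theta_k+\alpha_k(\psi_k\phi_k^T\lambda_k-\phi_k\phi_k^T\theta_k),\\ \lambda_{k+1}&=\lambda_k+\alpha_k(\delta_k\phi_k-\sigma_kR_k\lambda_k),\end{aligned}\tag{2}$$
where $R_k=0$ for GTD3, $R_k=\phi_k\phi_k^T$ for GTD4, and $R_k=I$ for GTD5. The Lagrangians displayed in [2] put $\sigma$ on the other regularizer. Section VII treats that reading.

We start from $\theta_0=\lambda_0=0$. A *schedule* is any deterministic sequence $(\alpha_k,\sigma_k)$ with
$$0\le\alpha_k\le1,\qquad \sigma_k\ge0,\qquad \alpha_k\sigma_k\le1.$$
It need not be monotone or convergent.

**Problem 1.** For each algorithm in (2), find the order of
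$$\begin{aligned}\mathcal E_{\rm last}(N)&=\inf_{\alpha,\sigma}\ \sup_{\mathcal M}\ \operatorname{err}(\theta_N),\\ \mathcal E_{\rm avg}(N)&=\inf_{\alpha,\sigma,w}\ \sup_{\mathcal M}\ \operatorname{err}\Big(\sum_{k=0}^Nw_k\theta_k\Big),\\ \mathcal E_\infty&=\inf_{\alpha,\sigma}\ \sup_{\mathcal M}\ \limsup_{k\to\infty}\ k\operatorname{err}(\theta_k),\end{aligned}$$
where $w$ ranges over deterministic probability vectors.

**Theorem 1.** For each of GTD3, GTD4 and GTD5, and all $N\ge1$,
$$\mathcal E_{\rm last}(N)\asymp\min\Big\{H^2,\frac{H^4}N+\frac{H^8}{N^2}\Big\},\qquad \mathcal E_{\rm avg}(N)\asymp\min\Big\{H^2,\frac{H^3}N+\frac{H^8}{N^2}\Big\},$$
and $\mathcal E_\infty\asymp H^6$. Each order is attained with $\sigma_k\equiv0$.

Sections IV and V prove the lower bounds. Appendix B proves the upper bounds.

## IV. Lower Bounds for the Last Iterate

### A. A two-state example

**Example 1.** The states are $\pm1$, all transition probabilities are $1/2$, all rewards are $1$, and the features are tabular. Thus $\theta^*=(H,H)$.

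Write $\theta(s)=u+sv$ and $\lambda(s)=m+s\ell$, so that $\operatorname{err}(\theta)=\mathbb E(u-H)^2+\mathbb Ev^2$. Put $h_k=\alpha_k/2\le1/2$ and $t_k=\sum_{i<k}h_i$.

For a sample $(s,s')$ we have $\delta=1-au-sv+\gamma s'v$. Apart from the $\sigma$-term, which does not involve $s'$, the increments of $u,v,m,\ell$ in (2) are respectively
$$h[a\lambda(s)-\theta(s)],\qquad h[(s-\gamma s')\lambda(s)-s\theta(s)],\qquad h\delta,\qquad hs\delta.$$
Let $\varrho_k\in[0,1]$ equal $0$, $\alpha_k\sigma_k/2$ and $\alpha_k\sigma_k$ for GTD3, GTD4 and GTD5, respectively. Since $s,s'$ are independent signs,
$$\begin{aligned}u_{k+1}&=(1-h_k)u_k+ah_km_k+\xi^u_k,\\ m_{k+1}&=(1-\varrho_k)m_k+h_k(1-au_k)+\xi^m_k,\end{aligned}\tag{3}$$
$$\begin{aligned}v_{k+1}&=(1-h_k)v_k+h_k\ell_k+\xi^v_k,\\ \ell_{k+1}&=(1-\varrho_k)\ell_k-h_kv_k+\xi^\ell_k.\end{aligned}\tag{4}$$
Here $\xi_k=(\xi^u_k,\xi^m_k,\xi^v_k,\xi^\ell_k)$ is a martingale difference. Given the past $\mathcal F_k$, it satisfies
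$$\mathbb E[s_k'\xi_k\mid\mathcal F_k]=\gamma h_k(0,v_k,-m_k,0).$$
Orthogonality of martingale differences and the conditional Cauchy–Schwarz inequality give, for deterministic vectors $c_k$,
$$\operatorname{Var}\sum_{k<N}c_k^T\xi_k\ge\gamma^2\sum_{k<N}h_k^2\,\mathbb E(c_k^mv_k-c_k^vm_k)^2.\tag{5}$$
Thus $m$ injects noise into $v$, and $v$ injects noise back into $m$. Until Lemma 5, we work on Example 1 with an arbitrary schedule. Bars denote expectations.

**Lemma 2.** For all $k$, $\bar m_k\ge0$ and $H-\bar u_k\ge He^{-3a^2t_k}$.

*Proof.* The variables $p=1-a\bar u$ and $\mu=1-a^2\bar m$ start at $1$ and obey
$$p^+=(1-h)p+h\mu,\qquad \mu^+=\mu+\varrho(1-\mu)-a^2hp.\tag{6}$$
The set $\{0\le p\le2\mu,\ \mu\le1\}$ is invariant. Indeed, on this set $p^+\ge0$, $\mu^+\le1$, and
$$2\mu^+-p^+\ge(2-h)\mu-(1-h+2a^2h)p\ge h(\tfrac12-2a^2)p\ge0.$$
On the same set, $\mu^+\ge(1-2a^2h)\mu\ge e^{-3a^2h}\mu$. Hence $\mu_k\ge e^{-3a^2t_k}$. Since $p_{k+1}$ is a convex combination of $p_k$ and $\mu_k$, the same bound holds for $p_k$. ∎

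When $t_N\ge1/4$, let $j(N)$ be the largest $j$ with $t_N-t_j\ge1/4$. Then
$$t_N-t_{j(N)+1}<1/4,\qquad 1/4\le t_N-t_{j(N)}<3/4.\tag{7}$$
The next lemma shows that noise injected in this last window survives.

**Lemma 3.** If $t_N\ge1/4$ and $j=j(N)$, then
$$\mathbb Ev_N^2\ge\frac1{5(N-j)}\Big(\sum_{k=j}^{N-1}h_k\bar m_k\Big)^2.$$

*Proof.* Unroll (4). The coefficient $c_k^v$ of $\xi^v_k$ in $v_N$ is found by running the noiseless recursion from $(v,\ell)=(1,0)$ at index $k+1$. For $k\ge j$, the remaining steps sum to less than $1/4$. By induction, $|v|\le1$ and $|\ell|$ is at most the sum of the steps taken. Each step therefore lowers $v$ by at most $5h/4$, so $c_k^v\ge1/2$.

Since $c_k^m=0$, (5) gives $\mathbb Ev_N^2\ge(\gamma^2/4)\sum_{k=j}^{N-1}h_k^2\bar m_k^2$. Now use $\gamma^2/4\ge1/5$ and Cauchy–Schwarz. ∎

### B. Known and unknown stopping times

**Proposition 1.** If $\operatorname{err}(\theta_N)<H^2/100$, then $t_N\ge1/4$ and
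$$\operatorname{err}(\theta_N)\ge\frac{H^4}{500\,(N-j(N))}\ge\frac{H^4}{500N}.$$

*Proof.* The hypothesis gives $\bar u_N>0.9H$, so $t_N\ge1/4$ by Lemma 2. Unroll the first line of (3) from $j=j(N)$. Using $\bar u_j\le H$ and $\bar m_k\ge0$, we get
$$0.9H<e^{-1/4}H+a\sum_{k=j}^{N-1}h_k\bar m_k.$$
Since $e^{-1/4}<0.8$, the sum exceeds $H^2/10$. Apply Lemma 3. ∎

A schedule tuned to $N$ can spend a constant fraction of its samples on the last window. A schedule that is accurate at all times must spread them over about $H^2$ windows.

**Proposition 2.** $\limsup_k k\operatorname{err}(\theta_k)\ge H^6/2250$.

*Proof.* Suppose that $\operatorname{err}(\theta_k)\le K/k$ for all large $k$, and let $\kappa=H^4/(500K)$. For large $N$, Proposition 1 gives $j(N)\le(1-\kappa)N\le e^{-\kappa}N$. Iterating $N\mapsto j(N)$ and using (7) yields
$$t_N\le\frac3{4\kappa}\ln N+O(1).$$
Lemma 2 gives $H^2e^{-6a^2t_N}\le K/N$, so $t_N\ge(H^2/6)\ln N-O(1)$. Letting $N\to\infty$ shows $\kappa\le9/(2H^2)$, which is the claim. ∎

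## V. Lower Bounds for Averaged Iterates

Averaging reduces the fluctuations of $v$, but these have already entered the slow pair $(u,m)$. To measure their effect for arbitrary $\sigma_k$, we compare the slow pair with a positive scalar recursion. Let $c\in[a^2,2a^2]$ solve $c(1-c)=a^2$.

**Lemma 4.** For inputs $f_k\ge0$ and zero initial values, consider the deterministic recursions
$$u_{k+1}=(1-h_k)u_k+ah_km_k,\qquad m_{k+1}=(1-\varrho_k)m_k-ah_ku_k+f_k,$$
$$M_{k+1}=(1-\varrho_k)(1-ch_k)M_k+f_k.$$
If $M_k\le M_{\max}$ for all $k\le N$, then $|u_k|\le2aM_{\max}$ and $|m_k-M_k|\le10a^2M_{\max}$ for all $k\le N$.

*Proof.* Put $U=u/a$ and $F=m-cU$. Substitution gives
$$\begin{aligned}U_{k+1}&=(1-(1-c)h_k)U_k+h_kF_k,\\ F_{k+1}&=(1-\varrho_k)(1-ch_k)F_k+f_k-\varrho_k(a^2h_kU_k+cU_{k+1}).\end{aligned}$$
Let $B=\max_{k\le N}|U_k|$. The second line gives
$$|F_{k+1}-M_{k+1}|\le(1-\varrho_k)|F_k-M_k|+3a^2B\varrho_k,$$
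so $|F_k-M_k|\le3a^2B$. By the first line, $(1-c)U_{k+1}$ is a convex combination of $(1-c)U_k$ and $F_k$. Hence $(1-c)B\le M_{\max}+3a^2B$, and so $B\le2M_{\max}$. Finally, $|m_k-M_k|\le(3a^2+c)B\le10a^2M_{\max}$. ∎

**Proposition 3.** For every probability vector $w$,
$$\operatorname{err}\Big(\sum_{k=0}^Nw_k\theta_k\Big)\ge\min\Big\{\frac{H^2}{100},\ 10^{-7}\frac{H^8}{N^2}\Big\}.$$

*Proof.* Let $\hat u=\sum w_ku_k$. We may assume $\mathbb E\hat u>0.9H$. Let $g_k$ be the coefficient of $\xi_k^m$ in $\hat u$ when (3) is unrolled. It is the response of $\hat u$ to a unit input at step $k$. Therefore $\mathbb E\hat u=\sum_{k<N}h_kg_k$, and Lemma 4 gives $|g_k|\le2a$.

*Step 1: much of the estimate is learned while the multiplier is large.* Let $M_k$ correspond to the inputs $f_k=h_k$. Then
$$M_k\le1/c\le H^2,\qquad M_{k+1}\le M_k+h_k,\qquad |\bar m_k-M_k|\le10.$$
Define $\mathcal K=\{k<N:M_k\ge H^2/4\}$. The scalar response to the inputs $h_k\mathbf 1\{k\notin\mathcal K\}$ is at most $M_k$, and it can increase only at steps where $M_k<H^2/4$. It is thus at most $H^2/4+1/2$. Lemma 4 gives $\sum_{k\notin\mathcal K}h_kg_k\le H/2+a\le0.6H$. Consequently,
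$$\sum_{k\in\mathcal K}h_k|g_k|\ge0.3H.\tag{8}$$

*Step 2: the noise is large on $\mathcal K$.* Let $k\in\mathcal K$. Then $t_k\ge M_k\ge1/4$. For $j(k)\le i<k$, (7) gives $\bar m_i\ge H^2/4-11\ge H^2/8$, since $H\ge10$. By Lemma 3,
$$\mathbb Ev_k^2\ge\frac{H^4}{5120\,(k-j(k))}.\tag{9}$$

*Step 3: allocation of the samples.* Define
$$\mathcal I_i=\{k<N:i\le t_k<i+1\},\quad n_i=|\mathcal I_{i-1}|+|\mathcal I_i|,\quad \Gamma_i=\sum_{k\in\mathcal K\cap\mathcal I_i}h_k|g_k|.$$
Sums over $i$ below run over the nonempty blocks. We have $\sum n_i\le2N$ and $\Gamma_i\le3a$. For $k\in\mathcal K\cap\mathcal I_i$, (7) gives $k-j(k)\le n_i$. By (5), (9) and Cauchy–Schwarz within each block,
$$\operatorname{Var}\hat u\ge\gamma^2\sum_{k\in\mathcal K}h_k^2g_k^2\,\mathbb Ev_k^2\ge\frac{\gamma^2H^4}{5120}\sum_i\frac{\Gamma_i^2}{n_i^2}.$$
Hölder's inequality, the bound $\Gamma_i^{2/3}\ge(3a)^{-1/3}\Gamma_i$ and (8) give
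$$\sum_i\frac{\Gamma_i^2}{n_i^2}\ge\frac{(\sum_i\Gamma_i^{2/3})^3}{(\sum_in_i)^2}\ge\frac{(0.3H)^3}{12aN^2}.$$
Combining the last two displays proves the claim. ∎

For completeness, we include the usual two-point argument for the statistical limit.

**Lemma 5.** For $N\ge H$, every estimator based on $N$ samples has $\sup_{\mathcal M}\operatorname{err}\gtrsim H^3/N$.

*Proof.* Use tabular states $\pm1$, reward $r=s$ and switching probability $p$. Then $\theta^*(s)=s/(a+2\gamma p)$. Compare $p=a$ with $p=a(1+\Delta)$, where $\Delta^2=H/(4N)$. The values differ by at least $\Delta H/7$ in each state. The Kullback–Leibler divergence per sample is at most $a\Delta^2/(1-a)\le1/(2N)$. By Pinsker's inequality, the two laws of the data have total variation distance at most $1/2$. Under one of them, the estimate is therefore at distance at least $\Delta H/14$ from the target with probability at least $1/4$. ∎

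Propositions 1–3 and Lemma 5 prove the lower bounds in Theorem 1, because $\mathcal E_{\rm last}\ge\mathcal E_{\rm avg}$. For $N<H$, Proposition 3 alone suffices.

## VI. Other Quadratic Objectives

The derivation in [2] allows other objectives, and that paper mentions $|\theta|^2/2$ as one. We therefore replace the first line of (2) by
$$\theta_{k+1}=\theta_k+\alpha_k\big(\psi_k\phi_k^T\lambda_k-W(s_k)(\theta_k-\theta^\circ)\big),\tag{10}$$
where $W=\mathbb E\,W(s_k)$ is symmetric positive definite. The matrices $W(s)$ and the center $\theta^\circ$ may depend on $\gamma$, the features and $d$, but not on the transitions or rewards.

**Theorem 2.**

1. Take three states, tabular features and uniform $d$. Fix any such objective, any initial point, and any schedule with $\alpha_k>0$, $\alpha_k\to0$, $\sum\alpha_k=\infty$ and $\sigma_k\to0$. Then some instance in $\mathcal M$ with these features and this $d$ satisfies
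$$\limsup_k k\operatorname{err}(\theta_k)\ge H^4/45.$$
2. For $W(s)=a\phi(s)\phi(s)^T$, $\theta^\circ=0$ and $\sigma_k\equiv0$, one such schedule gives $\limsup_kk\operatorname{err}(\theta_k)\lesssim H^4$ on all of $\mathcal M$.

*Proof.* Put $\lambda^*=A^{-T}W(\theta^*-\theta^\circ)$, $z_k=(x_k,y_k)=(\theta_k-\theta^*,\lambda_k-\lambda^*)$ and $R=\mathbb ER_k$. Then
$$z_{k+1}=(I-\alpha_kG_k)z_k-\alpha_k\sigma_k(0,R\lambda^*)+\alpha_k\zeta_k,\qquad G_k=\begin{bmatrix}W&-A^T\\A&\sigma_kR\end{bmatrix},$$
where $\zeta_k$ is a martingale difference. Let $G=\lim G_k$.

*The instance.* Let $L=\|W\|$. The indicators $\chi$ of the three two-element sets of states satisfy $\sum\chi\chi^T\succeq I$. One of them therefore has $\chi^TW\chi\ge L/3$. Let the chain move uniformly within this pair, and make the third state absorbing. The uniform distribution is stationary, and $A\chi=(a/3)\chi$.

With rewards $\pm\chi$ we have $\theta^*=\pm H\chi$. Choose the sign so that $|\chi^TW(\theta^*-\theta^\circ)|\ge HL/3$. Then $|\chi^T\lambda^*|\ge H^2L$.

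*Convergence.* By [14, Thm. 1], primal-dual gradient dynamics are exponentially stable for a twice differentiable, smooth, strongly convex objective with linear equality constraints of full row rank. Hence $-G$ is Hurwitz. A quadratic Lyapunov function $V$ for it satisfies, for large $k$,
$$\mathbb EV(z_{k+1})\le(1-c_1\alpha_k)\mathbb EV(z_k)+c_2\alpha_k(\alpha_k+\sigma_k),$$
with instance-dependent $c_1,c_2>0$. It follows that $\mathbb E|z_k|^2\to0$.

*Energy balance.* Given the past and a state $s_k$ in the pair, the term $\psi_k\phi_k^T\lambda_k$ has total variance $\gamma^2\lambda_k(s_k)^2/2$. Thus
$$\liminf_k\mathbb E|\zeta_k|^2\ge\frac{\gamma^2}6\sum_s\chi(s)\lambda^*(s)^2\ge\frac{\gamma^2H^4L^2}{12}.$$
Fix $S>0$ below the last quantity. Let $X_k$ and $Z_k$ be the traces of the covariances of $x_k$ and $z_k$. The symmetric part of $G_k$ is $\operatorname{diag}(W,\sigma_kR)$. So for large $k$, we have $Z_k>0$ and
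$$Z_{k+1}\ge Z_k-2\alpha_k(LX_k+\sigma_kZ_k)+\alpha_k^2S\ge Z_k-\frac{(LX_k+\sigma_kZ_k)^2}S.\tag{11}$$
Since $X_k\le Z_k\to0$, this gives $1/Z_{k+1}-1/Z_k\le L^2/S+o(1)$. Therefore
$$\liminf_k kZ_k\ge S/L^2.\tag{12}$$

*Passing to the primal variable.* We may assume $K=\limsup kX_k<\infty$. Fix $\tau>0$ so small that the upper right block of $e^{-\tau G}$, which is $\tau A^T+O(\tau^2)$, is invertible. Let $k'$ be the first index with $\sum_{i=k}^{k'-1}\alpha_i\ge\tau$. The product of the matrices $I-\alpha_iG_i$ over this range tends to $e^{-\tau G}$.

Hence $\mathbb E[x_{k'}\mid\mathcal F_k]$ is affine in $(x_k,y_k)$, with a bounded coefficient of $x_k$ and a uniformly invertible coefficient of $y_k$. Its total variance is at most $X_{k'}=O(1/k)$. It follows that $Z_k=O(1/k)$, and so $\sigma_kZ_k=o(1/k)$. Summing (11) from $k$ to infinity now gives $\limsup kZ_k\le L^2K^2/S$. With (12), this yields $K\ge S/L^2$. Part 1 follows from $\operatorname{err}(\theta_k)\ge X_k/3$ and $\gamma^2/36\ge1/45$.

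*Part 2.* Let $V(z)=|z|^2-\frac23a\omega^3x^TA^{-1}y$. Since $\|aA^{-1}\|\le1/\omega$, we have $V\asymp|z|^2$. Along $\dot z=-Gz$,
$$\tfrac d{dt}\,x^TA^{-1}y=|y|^2-ax^TCA^{-1}y-|x|^2\ge\tfrac12|y|^2-\tfrac3{2\omega^2}|x|^2.$$
Together with $\frac d{dt}|z|^2\le-2a\omega|x|^2$, this gives $\dot V\le-a\omega^3|z|^2/3$. Now $|\lambda^*|\lesssim H$, so
$$\mathbb EV(z_{k+1})\le(1-c_1\alpha_k/H+c_2\alpha_k^2)\,\mathbb EV(z_k)+c_2\alpha_k^2H^2,$$
where $c_1,c_2$ depend only on $\omega$. Take $\alpha_k=\min\{1,3H/(c_1(k+1))\}$. For large $k$, the right side is at most $(1-2/k)\mathbb EV(z_k)+O(H^4/k^2)$. Unrolling gives $\limsup k\,\mathbb EV(z_k)\lesssim H^4$. ∎

## VII. Comparative Analysis

The multiplier of GTD2 vanishes at the solution, and this removes the losses found above.

**Theorem 3.** For GTD2, there is a step-size sequence, depending only on $\gamma$ and $\omega$, such that
$$\sup_{\mathcal M}\operatorname{err}(\theta_N)\lesssim H^3/N\quad\text{for all }N\ge N_0,\qquad N_0\lesssim H^3\ln H.$$
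On Example 1, a small constant step-size gives $\operatorname{err}(\theta_N)\lesssim H^2e^{-c_0N/H^2}$, where $c_0>0$ is an absolute constant.

Appendix C contains the proof. The table gives the worst-case orders for root-mean-square error $\varepsilon$ below a small constant.

| Method | Number of samples |
|---|---|
| Any estimator | $\Omega(H^3/\varepsilon^2)$ |
| GTD2, last iterate | $O(H^3/\varepsilon^2+H^3\ln H)$ |
| GTD3–5, best average | $\Theta(H^3/\varepsilon^2+H^4/\varepsilon)$ |
| GTD3–5, last iterate | $\Theta(H^4/\varepsilon^2)$ |

It remains to consider GTD4 and GTD5 as defined by their Lagrangians in [2]. In that reading, $-\alpha_k\sigma_kR_k\theta_k$ is added to the primal update of (1). The choice $\sigma_k\equiv0$ is then GTD2. By Lemma 5 and Theorem 3, no other weights improve its worst-case order for $N\ge N_0$. Nor do they improve the order of its learning time on Example 1.

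**Proposition 4.** In this reading, every schedule satisfies $\operatorname{err}(\theta_N)\ge H^2e^{-3N/H^2}$ on Example 1.

*Proof.* The means obey $\bar u^+=(1-\varrho)\bar u+ah\bar m$ and $\bar m^+=(1-h)\bar m+h(1-a\bar u)$. Thus $(p,\mu)=(\bar m,1-a\bar u)$ satisfies (6) and starts at $(0,1)$, which lies in the invariant set. Hence $1-a\bar u_N\ge e^{-3a^2t_N}$, and $t_N\le N/2$. ∎

**Remark 1.** These results are consistent with the experiments of [2], which rank the methods on random problems at one discount factor with common step-sizes. They show that the observed advantage cannot become a worst-case guarantee.

## VIII. Conclusion

We determined how the optimally tuned errors of GTD3, GTD4 and GTD5 depend on the horizon and the sample size. Relative to GTD2, the asymptotic mean-square error of the last iterate loses a factor $H$ when the stopping time is known and $H^3$ when it is not. The best quadratic objective reduces the second loss to $H$. Averaging restores the leading term, but a fixed accuracy still requires order $H^4$ samples.

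The results concern independent samples, deterministic schedules and one step-size for both variables, as in [2]. We did not optimize the dependence on $\omega$. Trajectory data and data-dependent objectives remain open.

## Appendix A. Decay of the Mean Dynamics

Let $B$ be a $q\times q$ matrix with $\|B\|\le2$ and $\|B^{-1}\|\le H/\omega$. For $z=(x,y)$, define
$$G=\begin{bmatrix}C&-B^T\\B&0\end{bmatrix},\quad Q_0(z)=|z|^2,\quad Q_1(z)=|x|^2+|B^Ty|^2,\quad Q_2(z)=|Gz|^2.$$
Then $Q_{i+1}\lesssim Q_i\lesssim H^2Q_{i+1}$ for $i=0,1$. Also $G^T=JGJ$, where $J=\operatorname{diag}(I,-I)$. Write $T_n=\sum_{k<n}\alpha_k$.

**Lemma 6.** There are $\alpha_*,\nu\in(0,1]$, depending only on $\omega$, with the following property. If $0\le\alpha_k\le\alpha_*$ and $z_{k+1}=(I-\alpha_kG)z_k$, then for $i=0,1$,
$$e^{\nu T_n/H^2}Q_i(z_n)+\sum_{k<n}\alpha_ke^{\nu T_k/H^2}Q_{i+1}(z_k)\lesssim Q_i(z_0).\tag{13}$$
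If also $y_0=0$, then
$$|x_n|\,|Bx_n|\lesssim(1+T_n)^{-5/2}e^{-\nu T_n/H^2}|x_0|^2.\tag{14}$$

*Proof.* Put $v=B^Ty-Cx$ and
$$V_0=|z|^2-\tfrac{2\omega}9x^TB^Ty,\qquad V_1=x^TCx+2x^Tv+\tfrac2\omega(|v|^2+|Bx|^2).$$
Young's inequality gives $V_i\asymp Q_i$. Along $\dot z=-Gz$ we have $\dot x=v$ and $\dot v=-Cv-B^TBx$. Thus
$$\begin{aligned}\dot V_0&=-2x^TCx-\tfrac{2\omega}9\big(|B^Ty|^2-x^TCB^Ty-|Bx|^2\big)\le-\tfrac\omega9Q_1,\\ \dot V_1&=2|v|^2-2|Bx|^2-\tfrac4\omega v^TCv\le-2Q_2.\end{aligned}$$
A discrete step changes $V_i$ by $\alpha\dot V_i+\alpha^2V_i(Gz)$, and $V_i(Gz)\lesssim Q_2(z)\lesssim Q_{i+1}(z)$. For small $\alpha_*$ and $\nu$, it follows that
$$V_i(z_{k+1})\le e^{-\nu\alpha_k/H^2}V_i(z_k)-\tfrac\omega{36}\alpha_kQ_{i+1}(z_k).$$
Multiplying by $e^{\nu T_{k+1}/H^2}$ and summing proves (13).

Apply (13) to $z_k$ and to $Gz_k$, from any starting index. This shows that $Q_1$ and $Q_2$ never grow by more than a constant factor along a trajectory. If $\Psi$ is a product of steps with total length $T$, the sum in (13) therefore gives
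$$(1+T)\,Q_{i+1}(\Psi z)\lesssim Q_i(z),\qquad i=0,1.\tag{15}$$
In particular, the upper block row of $\Psi$ has norm $\lesssim(1+T)^{-1/2}$. The factors commute, so $\Psi^T=J\Psi J$, and the left block column has the same bound.

Split the trajectory into four consecutive parts, each of length at least $T_n/4-1$. Apply, in order, the column bound, (13) with $i=0$, (15) with $i=0$, and (15) with $i=1$. We obtain
$$Q_i(z_n)\lesssim(1+T_n)^{-i-1}e^{-\nu T_n/(4H^2)}|x_0|^2,\qquad i=1,2.$$
Since $|x|^2\le Q_1$ and $|Bx|^2\le Q_2$, replacing $\nu$ by $\nu/4$ proves (14) and preserves (13). ∎

## Appendix B. Upper Bounds in Theorem 1

Take $\sigma_k\equiv0$, so that the three algorithms coincide, and assume $\alpha_k\le\alpha_*$. Let $B=A$, $\lambda^*=A^{-T}C\theta^*$ and $z_k=(x_k,y_k)=(\theta_k-\theta^*,\lambda_k-\lambda^*)$. Then
$$z_{k+1}=(I-\alpha_kG)z_k+\alpha_k\zeta_k,\qquad Q_0(z_0)\lesssim H^4,\qquad Q_1(z_0)\lesssim H^2,$$
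where $\zeta_k$ is a martingale difference. In this appendix, $X_k=\mathbb E|x_k|^2\ge\operatorname{err}(\theta_k)$ and $Y_k=\mathbb E|y_k|^2$. For deterministic $p=(p^x,p^y)$, Lemma 1 and $|\lambda^*|\lesssim H^2$ give
$$\mathbb E(p^T\zeta_k)^2\lesssim(p^x)^TAp^x\,(H^4+Y_k)+H^2|p^x|^2+|p|^2(H+X_k).\tag{16}$$

**1) Second moments.** Let $\Psi_{k,N}=\prod_{i=k}^{N-1}(I-\alpha_iG)$ and $p_k=\Psi_{k+1,N}^Tp$. Then
$$\mathbb E(p^Tz_N)^2=(p^T\Psi_{0,N}z_0)^2+\sum_{k<N}\alpha_k^2\,\mathbb E(p_k^T\zeta_k)^2.\tag{17}$$
For a nonnegative sequence $f$, define
$$E_{k,N}=e^{-\nu(T_N-T_k)/H^2},\qquad \langle f\rangle_N=\max_{k<N}\alpha_kE_{k+1,N}f_k,\qquad \tau_k=1+T_N-T_{k+1}.$$
The vectors $Jp_{N-1},Jp_{N-2},\dots$ form a trajectory of Lemma 6 with the steps reversed. By (13),
$$\sum_{k<N}\alpha_k^2Q_{i+1}(Jp_k)f_k\lesssim Q_i(p)\langle f\rangle_N,\qquad i=0,1.\tag{18}$$

First sum (17) over the coordinate vectors $p=(e_j,0)$. The sum of $|p_k|^2$ is the squared Frobenius norm of the upper block row of $\Psi_{k+1,N}$. It is at most $\sum_eQ_1(\Psi_{k+1,N}e)$, where $e$ ranges over the $2q$ coordinate vectors. Each of these terms is covered by (18) with $p=Je$. Using (14) for the first term of (16), we get
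$$X_N\lesssim H^2E_{0,N}+\langle H^2+X\rangle_N+\sum_{k<N}\alpha_k^2E_{k+1,N}\tau_k^{-5/2}(H^4+Y_k).\tag{19}$$
Comparison with an integral gives $\sum\alpha_k\tau_k^{-5/4}\lesssim1$. In particular, the last sum in (19) is $\lesssim\langle H^4+Y\rangle_N$.

Next take $p=(0,e_j)$. Use (18) together with $|p_k^x|^2\le Q_1(Jp_k)$ and $|p_k|^2\lesssim H^2Q_1(Jp_k)$. This gives
$$Y_N\lesssim H^4+\langle H^4+Y\rangle_N+H^2\langle H+X\rangle_N.\tag{20}$$

Finally take $p=(0,A^{-T}e_j)$, for which $Q_0(p)\lesssim H^2$ and $Q_1(p)=1$. By Lemma 1, $(p_k^x)^TAp_k^x\lesssim HQ_2(Jp_k)$. Both cases of (18) then give
$$\mathbb E|A^{-1}y_N|^2\lesssim H^6E_{0,N}+H\langle Y\rangle_N+H^4\langle H+X\rangle_N.\tag{21}$$

**2) Boundedness.** Suppose that $\alpha_k\le\eta/H$, with $\eta\le\alpha_*$. Let $X_{\max}$ and $Y_{\max}$ be maxima over $k\le N$. By (19) and (20),
$$X_{\max}\lesssim H^2+\frac\eta H(H^4+X_{\max}+Y_{\max}),\qquad Y_{\max}\lesssim H^4+\eta Y_{\max}+\eta HX_{\max}.$$
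Multiply the first inequality by $H$ and add the second. For sufficiently small $\eta=\eta(\omega)$, the unknowns on the right are absorbed. Thus, for all $k$,
$$X_k\lesssim H^3,\qquad Y_k\lesssim H^4.\tag{22}$$

**3) Unknown stopping time.** Take
$$\alpha_k=\frac{3H^2}{\nu(k+k_0)},\qquad k_0=\Big\lceil\frac{3H^3}{\nu\eta}\Big\rceil.\tag{23}$$
Then $E_{k,N}\le((k+k_0)/(N+k_0))^3$, and consequently
$$H^2E_{0,N}\lesssim\frac{H^8}{(N+k_0)^2},\qquad \big\langle(k+k_0)^{-i}\big\rangle_N\lesssim\frac{H^2}{(N+k_0)^{1+i}}\quad(i=0,1).\tag{24}$$
Now (19) and (22) give
$$X_k\lesssim H^6/(k+k_0),\tag{25}$$
which proves $\mathcal E_\infty\lesssim H^6$.

If $N<4k_0$, the other two bounds follow by taking zero steps, since $\operatorname{err}(0)\lesssim H^2\lesssim H^8/N^2$. Assume $N\ge4k_0$ from now on.

**4) Averaging.** Use (23) and let $n=\lfloor N/2\rfloor$. Put $T=T_{2n}-T_n\asymp H^2$ and $\hat\theta=T^{-1}\sum_{k=n}^{2n-1}\alpha_k\theta_k$. Summing the dual update gives
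$$T(\hat\theta-\theta^*)=A^{-1}(y_n-y_{2n})+\sum_{k=n}^{2n-1}\alpha_kA^{-1}\zeta_k^y.$$
By (21), (22), (24) and (25), the first term has second moment $\lesssim H^4(H^3/n+H^8/n^2)$. The martingale term has second moment $\lesssim H^2\sum\alpha_k^2(H+X_k)$, which obeys the same bound. Dividing by $T^2$ proves the bound on $\mathcal E_{\rm avg}$.

**5) Last iterate.** Let $n=\lfloor N/4\rfloor$, and let $i_*$ be the largest integer with $32^{i_*}\le H^2$. Use (23) for $k<n$. Then, for $i=i_*,i_*-1,\dots,0$, take $\lceil n/2^i\rceil$ steps of size $32^i/n$. This uses at most $3n+i_*+1\le N$ steps. Set the remaining steps to zero.

The added steps are at most $H^2/n\le\eta/H$, so (22) still holds. By (19) and (24), $X_k\lesssim H^6/n$ for $n\le k\le N$. With (24) and (25) for the earlier indices, the first two terms of (19) are $\lesssim H^4/n+H^8/n^2$.

Stage $i$ has total length at least $16^i$. Hence $\tau_k\ge16^{i-1}$ during stage $i$, and $\tau_k\ge16^{i_*}$ for $k<n$. In both cases,
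$$\alpha_kE_{k+1,N}\lesssim\tau_k^{5/4}/n.$$
The last term of (19) is therefore $\lesssim(H^4/n)\sum\alpha_k\tau_k^{-5/4}\lesssim H^4/n$. This proves the bound on $\mathcal E_{\rm last}$. ∎

## Appendix C. Proof of Theorem 3

For GTD2, take $z_k=(\lambda_k,\theta_k-\theta^*)$ and $B=-A^T$. The mean dynamics again have the form of Appendix A, with $Q_1(p)=|p^x|^2+|Ap^y|^2$. Let $Z_k=\mathbb E|z_k|^2$. By Lemma 1,
$$\mathbb E(p^T\zeta_k)^2\lesssim|p^x|^2(H+Z_k)+H|Ap^y|^2Z_k\lesssim H(1+Z_k)Q_1(p).$$
Summing (17) over coordinates and using (18) gives, for some $K=K(\omega)$,
$$Z_N\le K\big(H^2E_{0,N}+H\langle1\rangle_N\big)+KH\langle Z\rangle_N.$$
If $\alpha_k\le\eta/H$ with $\eta$ small enough, the last term is at most $\frac12\max_{k<N}E_{k,N}Z_k$. After division by $E_{0,N}$, the first term is nondecreasing in $N$. Induction then yields
$$Z_N\le2K\big(H^2E_{0,N}+H\langle1\rangle_N\big).$$
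Hold the initial step-size of (23) for $k_1=\lceil k_0\ln H\rceil$ steps, and then run (23) from its beginning. Since $E_{0,k_1}\le H^{-3}$, the estimates (24) give $Z_N\lesssim H^3/(N-k_1+k_0)$ for $N\ge k_1$. The first claim follows with $N_0=2k_1$.

In Example 1, take $\omega=1/3$ and write $(\theta-\theta^*)(s)=u+sv$. Then $\delta=-\psi^T(\theta-\theta^*)$, and
$$\mathbb E\delta^2=a^2u^2+(1+\gamma^2)v^2\le4|A(\theta-\theta^*)|^2.$$
The update direction of (1) thus has conditional second moment $\lesssim Q_1(z_k)$. With a small constant step-size $\alpha$, the function $V_0$ of Lemma 6 satisfies
$$\mathbb E[V_0(z_{k+1})\mid\mathcal F_k]\le V_0(z_k)-\tfrac{\omega\alpha}{18}Q_1(z_k)\le(1-c_0/H^2)V_0(z_k).$$
Since $V_0(z_0)\lesssim H^2$, the second claim follows. ∎
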